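# Pairwise maximum entropy models across neurons and time: when they work for sparsely firing random networks

Claude

*Autonomous unpublished manuscript*

**Abbreviated title:** temporal pairwise models of large networks

## Abstract

Pairwise maximum entropy models can be tested exhaustively only on small groups of neurons, so their value for large networks is uncertain. Roudi, Nirenberg and Latham asked whether these models become good once they include correlations across time. We answer this for discrete-time networks of noisy threshold neurons with independent Gaussian weights, gain control, and any finite arrangement of cell types and delays. We fix a time window, let the network size go to infinity, and then let the firing probability go to zero.

If all neurons are recorded, the pairwise model misses a vanishing fraction of the multi-information, at every positive noise level. For partial recordings with a positive but vanishing rate of detection errors, we find the leading order of both the pairwise and the true entropy. The true entropy is the minimum of the pairwise entropy over enlargements of the recording. For a homogeneous network and long windows, the misfit vanishes at every recorded fraction if and only if recurrent input supplies at most half of the input variance. Otherwise the misfit is zero up to a critical fraction, then rises, and returns to zero for the full network.

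## 1 Introduction

The activity of about ten retinal neurons is described well by the maximum entropy distribution with the observed rates and pairwise correlations [1, 2]. If the same held for whole circuits, a quadratic number of measurements would replace an exponential one.

Roudi, Nirenberg and Latham [3] explained why the early evidence could not establish this. Let $\delta$ be the probability of a spike in a time bin. For a fixed group of neurons, a good fit is generic once $\delta$ is small, and they argued that an informative test needs many more than $1/\delta$ neurons. They also pointed out that small bins are not independent of one another. They closed by proposing pairwise models that span both neurons and time, and left open whether these would work.

Such models have since been fitted to small populations, with encouraging results [4]. Theory has been less encouraging. Cofré and Cessac [5] showed that the exact maximum entropy potential of a spiking network generically has exponentially many nonzero interactions. Macke, Opper and Bethge [6] found a substantial misfit for equal-time models of large homogeneous populations with common input. Neither result says how much information a temporal pairwise model misses in a large recurrent network.

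Here we compute that amount, to leading order in the sparse firing limit, for threshold networks with Gaussian weights. The number of recorded neurons is far above $1/\delta$, and the coupling need not be weak. For the complete network, the proposal of [3] succeeds. For part of the network it can fail, and apart from borderline cases it fails exactly when some unrecorded activity can be decoded from the recording. The statements about failure assume a positive, arbitrarily small rate of detection errors.

The closest work on partial recordings is by Bachschmid-Romano and Opper [7], who computed the entropy of the observed spins in a random kinetic Ising model by the replica method. They did not consider maximum entropy models. The decoding transition that appears below is of the all-or-nothing kind known from sparse estimation [8, 9].

## 2 Results

### 2.1 The networks

There are $N$ neurons, divided into finitely many types. Type $a$ contains $\pi_aN$ neurons, where $\pi_a>0$ is rational and $N$ runs over values that make these sizes integers. Its nominal firing probability is $\delta_a$, with $\delta_a/\delta\to c_a\in(0,\infty)$ as $\delta\to0$. Its threshold $\theta_a$ is the level that a standard Gaussian exceeds with probability $\delta_a$.

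The network runs for $T$ bins. A *block* $v=(a,t)$ consists of the neurons of type $a$ in bin $t$, and $V$ is the set of all blocks. A block inherits its size $N_v$ and the parameters $\delta_v,\theta_v$ from its type. Its spike pattern is $r_v\in\{0,1\}^{N_v}$, and its standardized activity is
$$y_v=\frac{r_v-\delta_v}{\sqrt{\delta_v(1-\delta_v)}} .$$

Type $b$ projects to type $a$ with delay $d\ge1$ through a matrix $W^d_{ab}$. All entries of these matrices are independent standard Gaussians. They are drawn once and used in every bin. The projection has strength $\Gamma_{ab}(d)\ge0$, and we assume only that
$$\sum_{b,d}\Gamma_{ab}(d)<1\qquad\text{for every }a .$$
For $v=(a,t)$ and $u=(b,s)$ with $s<t$, write $W_{vu}=W_{ab}^{t-s}$ and $\Gamma_{vu}=\Gamma_{ab}(t-s)$. Put $\Gamma_{vu}=0$ if $s\ge t$, and $\gamma_v=\sum_u\Gamma_{vu}$. The dynamics are
$$z_{vu}=\frac{W_{vu}y_u}{\sqrt{N_u}},\qquad H_v=\lambda_v\sum_u\sqrt{\Gamma_{vu}}\,z_{vu}+\sqrt{1-\gamma_v}\,\xi_v,\qquad r_{v,i}=\mathbf 1\{H_{v,i}>\theta_v\}. \tag{1}$$
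The $\xi_{v,i}$ are independent standard Gaussian noises. The factor $\lambda_v$ is a divisive gain control,
$$\lambda_v^{-2}=\frac1{\gamma_v}\sum_u\Gamma_{vu}\frac{\|y_u\|^2}{N_u},$$
with $\lambda_v=1$ if $\gamma_v=0$. Thus $\gamma_v$ is the fraction of the input variance that comes from the network.

We record some of the types in all $T$ bins, and call the resulting set of blocks $A$. This covers random subsampling, because splitting a type in two, and dividing its outgoing strengths in proportion to size, leaves Eq. (1) unchanged.

Each recorded entry is independently replaced, with probability $\eta$, by a fresh Bernoulli$(\delta_v)$ variable. The error rate $\eta=\eta(\delta)$ is positive and tends to zero with $\delta$, as fast as one likes.

### 2.2 Measuring the misfit

Fix the weights, and let $p_{true}$ be the distribution of the whole recorded raster. Let $p_{ind}$ be the product of its single-entry marginals. Let $p_{pair}$ be the maximum entropy distribution with the same first and second moments, for all pairs of recorded neurons and all pairs of bins. Denote the three entropies, in nats, by $S_{true}$, $S_{ind}$ and $S_{pair}$. As in [3], the misfit is
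$$\Delta=\frac{D_{KL}(p_{true}\|p_{pair})}{D_{KL}(p_{true}\|p_{ind})}=\frac{S_{pair}-S_{true}}{S_{ind}-S_{true}} .$$
Its denominator is the multi-information.

The entropies depend on the weights. We write $S\simeq x$ if
$$\lim_{\delta\to0}\ \limsup_{N\to\infty}\ \mathbb E\left|\frac{S}{N\delta\log(1/\delta)}-x\right|=0. \tag{2}$$
This is a statement about typical individual networks. Since $N\to\infty$ first, it concerns the regime $N\delta\gg1$.

### 2.3 The three entropies

Give block $v=(a,t)$ the weight $w_v=\pi_ac_a$. For a set of blocks $B$, define
$$w(B)=\sum_{v\in B}w_v,\qquad e(B)=\sum_{u,v\in B}w_v\Gamma_{vu},\qquad F(B)=w(B)-e(B).$$

**Theorem 1.** *For every network and recording described in Sec. 2.1,*
$$S_{ind}\simeq w(A),\qquad S_{pair}\simeq F(A),\qquad S_{true}\simeq F_*(A):=\min_{A\subseteq B\subseteq V}F(B). \tag{3}$$
*If $w(A)>F_*(A)$, then in the same limit*
$$\Delta\to\frac{F(A)-F_*(A)}{w(A)-F_*(A)} .$$
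*In particular, $\Delta\to0$ if all neurons are recorded and $e(V)>0$. Whenever $F(A)=F_*(A)$, these conclusions also hold with $\eta=0$.*

The formulas have a simple reading. Specifying one spike costs about $\log(1/\delta)$ nats. Knowing block $u$ saves a fraction $\Gamma_{vu}$ of that cost for each spike in block $v$. The pairwise model collects these savings for all projections whose two ends are recorded, and it collects nothing else.

A description based on the true distribution has one more option. It can pay to specify some unrecorded blocks, and then collect the savings that they provide. Theorem 1 says that nothing does better than the best such choice.

This also identifies the cause of failure. In Sec. 5.5 we prove the formula for $S_{true}$ for arbitrary sets of blocks. Call an unrecorded block $v$ *decodable* if its entropy given the recording, at fixed weights, is $\simeq0$. This happens exactly when $F_*(A\cup\{v\})=F_*(A)$, that is, when $v$ belongs to a minimizer in Eq. (3). The limiting misfit is positive exactly when $A$ is not a minimizer. So, except when $A$ ties with a larger set, the pairwise model fails if and only if some unrecorded block is decodable.

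### 2.4 The misfit as a function of the number of recorded neurons

Consider a single type with $c=1$, finitely many delays, and total strength $\gamma=\sum_d\Gamma(d)\in(0,1)$. Record a rational fraction $\alpha\in(0,1]$ of the neurons.

**Corollary 2.** *Take the limit in Eq. (2), divide by $T$, and let $T\to\infty$. The three entropies become*
$$s_{ind}=\alpha,\qquad s_{pair}=\alpha-\gamma\alpha^2,\qquad s_{true}=\min\{\alpha-\gamma\alpha^2,\ 1-\gamma\}.$$
*The limiting misfit is*
$$\Delta(\alpha)=\begin{cases}0,&\alpha\le(1-\gamma)/\gamma,\\[2mm] 1-\dfrac{\gamma\alpha^2}{\alpha+\gamma-1},&\alpha>(1-\gamma)/\gamma .\end{cases}$$

*Proof.* A set $B\supseteq A$ contains a fraction $x_t\in\{\alpha,1\}$ of the neurons in bin $t$. Since $2x_tx_s\le x_t^2+x_s^2$,
$$F(B)=\sum_tx_t-\sum_d\Gamma(d)\sum_{t>d}x_tx_{t-d}\ \ge\ \sum_t(x_t-\gamma x_t^2).$$
For constant $x_t$, equality holds up to a term that is bounded in $T$. ∎

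For $\gamma\le1/2$ the misfit vanishes at every $\alpha$. For $\gamma>1/2$ it is zero up to $\alpha=(1-\gamma)/\gamma$, reaches its maximum $(2\gamma-1)^2$ at $\alpha=2(1-\gamma)$, and is zero again at $\alpha=1$. With $\gamma=0.9$, recording 10%, 20% and 100% of the network gives $\Delta=0$, $0.64$ and $0$.

The condition $\gamma\le1/2$ has a counterpart for general architectures. Adding a block never lowers $F$ if, for every type $a$,
$$\sum_{b,d}\Gamma_{ab}(d)+\sum_{b,d}\frac{\pi_bc_b}{\pi_ac_a}\,\Gamma_{ba}(d)\le1 .$$
In words, the information that a spike receives plus the information that it sends does not exceed its cost. Then $S_{pair}-S_{true}\simeq0$ for every recording.

### 2.5 What can be extrapolated

For small $\alpha$, the true entropy in Corollary 2 follows a parabola. Extrapolations of this kind were proposed in [1] and criticized in [3], because a true entropy cannot fall when neurons are added. In our networks the parabola has an exact meaning: it is the *pairwise* entropy, all the way to $\alpha=1$. For $\gamma>1/2$ that entropy really does fall, since new neurons impose new constraints on the old ones. The extrapolated parabola reaches zero at $N/\gamma$ neurons, which approaches the size of the network as the noise becomes weak.

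The misfit, in contrast, cannot be extrapolated, even from a plateau far above $1/\delta$. Take a circuit with weight $w=1$ and recurrent strength $\gamma>0$. Let it receive input of strength $\sigma$ from an unrecorded, independently firing population of weight $w_0$. Let all delays be one, $T\ge2$, and $2\gamma+\sigma\le1$. Record a fraction $\alpha$ of the circuit.

Adding unrecorded circuit blocks cannot lower $F$. Each source block before the last bin changes $F$ by $w_0-\sigma\alpha$. Hence
$$\Delta(\alpha)=\frac{(\sigma\alpha-w_0)_+}{\gamma\alpha^2+(\sigma\alpha-w_0)_+}.$$
For $\gamma=0.01$, $\sigma=0.9$ and $w_0=0.45$, the misfit is zero until half of the circuit is recorded. For the whole circuit it is $45/46$.

## 3 Are the correlations across time needed?

They are. Take a fully recorded network of one type, with $c=1$ and $e(V)>0$. Every nonempty set of blocks has $F(B)\ge1$, because its earliest block contributes $1$ and the others contribute nonnegative amounts. By Sec. 5.5, each single bin therefore has entropy $\simeq1$. A maximum entropy model that treats the bins as independent then has entropy $\simeq T$, and its misfit tends to $1$. Including pairs across time takes the limiting misfit from $1$ to $0$.

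Not all temporal pairs are needed. Suppose a model matches only the time-averaged rates and the time-averaged correlations at lags from zero to the longest delay, much as in [4]. Its entropy is at least $S_{pair}$. It also obeys the upper bound of Sec. 5.4, whose proof uses no other moments. So its entropy is again $\simeq F(A)$.

## 4 Discussion

For the networks of Sec. 2.1, the question raised in [3] has a definite answer. In the sparse limit, pairs across neurons and time account for all but a vanishing fraction of the multi-information of the complete network. This is compatible with [5]: the higher order interactions may be present, but they carry a vanishing share of the information. At leading order, structure beyond pairs arises only from incomplete observation.

### 4.1 Scope

The results are asymptotic. Our estimates have relative errors of order $(\log(1/\delta))^{-1/2}$ or larger, so they give no numerical guarantee at physiological firing rates. Also, $\Delta\to0$ concerns entropy. It does not imply that individual pattern probabilities are accurate.

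The window is fixed as $N$ grows, and we do not treat the opposite order of limits. The weights have zero mean and are independent across delays. Dale's law, continuous time, and strong low-dimensional common input lie outside the model. Decodability assumes known weights and says nothing about computational cost.

### 4.2 Outlook

For any population, the true entropy of a recording is at most the pairwise entropy of any larger recording. Theorem 1 says that in our networks the best of these bounds is tight. It would be useful to know how far this extends, since the bounds can be computed from pair measurements alone. We also expect that detection errors can be dropped from the theorem in all cases, but we have not proved this.

## 5 Methods

### 5.1 Notation

Put $k=N\delta$, $L=\log(1/\delta)$ and $k_v=N_v\delta_v$. Let $\phi$ be the standard Gaussian density, and let $g_v=\phi(\theta_v)/\sqrt{\delta_v(1-\delta_v)}$. As $\delta\to0$,
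$$k_v\sim w_vk,\qquad\theta_v^2\sim2L,\qquad\phi(\theta_v)\sim\delta_v\theta_v,\qquad g_v^2\sim2\delta_vL .$$
Throughout, $\delta$ is small. Constants $C$ depend on neither $N$ nor $\delta$. Constants $K$ may depend on $\delta$. We write $\tilde O(x)$ for a quantity bounded by $Kx(\log N)^K$, and $o(kL)$ for a possibly random quantity that is $\simeq0$.

The symbol $W$ denotes all the weights. Matrix norms are operator norms unless marked as Frobenius ($F$) or nuclear ($*$). We use the standard fact that $\max\|W_{vu}\|/\sqrt N$ has bounded moments and is at most $3$ with probability tending to one.

We write $S_W$ for entropy at fixed weights and $S(\cdot\mid W)$ for its average. Let $h_2$ be the binary entropy. If $X,Y\in\{0,1\}^n$ differ on average in a fraction $\epsilon$ of their entries, then
$$|S(X)-S(Y)|\le S(X\oplus Y)\le n\,h_2(\epsilon). \tag{4}$$

### 5.2 Statistics of a trajectory

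Consider two networks with the same type sizes and weights, and independent noise. Their firing probabilities and strengths may differ. Primes refer to the second network. Let $\mathcal F_t$ be generated by all $z,z',\xi,\xi'$ in bins up to $t$. Probabilities here include the randomness of $W$. The argument is the Gaussian conditioning method of [10].

**Lemma 3.** *Fix $\delta$. Outside an event of probability $O(N^{-10})$, the following hold for every $v=(a,t)$.*

*(a) Given $\mathcal F_{t-1}$, the pairs $(z_{vu,i},z'_{vu,i})$ are Gaussian and independent over $u$ and $i$. Their means are $\tilde O(N^{-1/2})$, their variances are $1+\tilde O(N^{-1/2})$, and their covariance is $y_u\cdot y'_u/N_u+\tilde O(1/N)$.*

*(b) All entries of $z_{vu}$ are $\tilde O(1)$. The quantities $\|y_v\|^2-N_v$ and $\sum_iy_{v,i}$ are $\tilde O(\sqrt N)$. So is the inner product of $y_v$ with any other activity vector of the same type, from either network. The same holds with primes.*

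*Proof.* We use induction on $t$. Before bin $t$, each weight matrix has been applied to finitely many vectors, each determined by earlier observations. Let $\Pi$ project onto their span. Given $\mathcal F_{t-1}$, the matrix $W_{vu}$ is distributed as $W_{vu}\Pi+\widetilde W(I-\Pi)$, where $\widetilde W$ is a fresh Gaussian matrix. These fresh parts are independent for distinct matrices, and distinct pairs $(v,u)$ with $v$ in bin $t$ use distinct matrices.

By (b) for earlier bins, $\Pi y_u$ and $\Pi y'_u$ are combinations of the earlier vectors with coefficients $\tilde O(N^{-1/2})$. Hence they have norm $\tilde O(1)$, and the entries of $W_{vu}\Pi y_u/\sqrt{N_u}$ are $\tilde O(N^{-1/2})$, as are their primed versions. This gives (a).

Since $\lambda_v=1+\tilde O(N^{-1/2})$, the mean and covariance of $(H_{v,i},H'_{v,i})$ are within $\tilde O(N^{-1/2})$ of those of two independent standard Gaussians. So $y_{v,i}$ has conditional mean $\tilde O(N^{-1/2})$ and conditional second moment $1+\tilde O(N^{-1/2})$. Expanding in the covariance gives
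$$\mathbb E[y_{v,i}y'_{v,i}\mid\mathcal F_{t-1}]=g_vg'_v\sum_u\sqrt{\Gamma_{vu}\Gamma'_{vu}}\;\frac{y_u\cdot y'_u}{N_u}+\tilde O(1/N). \tag{5}$$
Hoeffding's inequality and the Gaussian tail bound now give (b) through bin $t$. ∎

Let $n_v$ be the number of spikes in block $v$. Call a pattern *regular* if $|n_v-k_v|\le N^{2/3}$ in each of its blocks. Call it *typical* if, in addition, $r_v\cdot r_{\bar v}\le2\delta_vk_v$ for distinct blocks $v,\bar v$ of the same type. By Lemma 3, $r$ is typical with probability $1-O(N^{-10})$, and $\mathbb E(n_v-k_v)^2=\tilde O(N)$.

Put $\beta_{vu}=(2L\Gamma_{vu}/k_u)^{1/2}$. Define an array $m(r)$, of the same shape as $W$, by
$$\langle W,m(r)\rangle=\sum_{v,u}\beta_{vu}\,r_v^{\mathsf T}W_{vu}r_u .$$
We call this quadratic function of $r$ the *energy*. Its absolute value is always at most $K\sqrt N\max\|W_{vu}\|$. We have $\|m(r)\|^2\le KN$ for all patterns, and $\|m(r)\|^2\le CkL$ for patterns with $O(k)$ spikes.

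Lemma 3(a) and the law of large numbers give $r_v\cdot z_{vu}/N_v\to\sqrt{\Gamma_{vu}}\,\phi(\theta_v)$ in mean. Also
$$r_v^{\mathsf T}W_{vu}r_u=\sqrt{k_u(1-\delta_u)}\;r_v\cdot z_{vu}+\delta_u\,r_v^{\mathsf T}W_{vu}\mathbf 1 .$$
For regular $r$ and $\|W_{vu}\|\le3\sqrt N$, the last term is at most $Ck^{3/2}$ in absolute value. It therefore contributes only $O(k\sqrt L)$ to the energy, and
$$\beta_{vu}\,r_v^{\mathsf T}W_{vu}r_u=2w_v\Gamma_{vu}\,kL+o(kL). \tag{6}$$
Averaging over detection errors replaces $r_v$ by $(1-\eta)r_v+\eta\delta_v\mathbf 1$. By the same estimate, this leaves Eq. (6) unchanged.

### 5.3 Counting spike patterns

The same weights act in every bin. Patterns in which neurons fire repeatedly therefore have unusually variable energy, and a plain first moment bound fails at strong coupling. We sort neurons by their number of spikes and take a different fractional moment at each level, in the spirit of the generalized random energy model [11].

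Fix a set $U$ of $O(k)$ neurons, independent of the weights. A *class* consists of all patterns with prescribed spike counts $n_v=O(k)$, of which prescribed numbers $n_v^\circ$ come from neurons in $U$. For a class, put
$$\Psi=L\sum_v(n_v-n_v^\circ)+\frac12\sum_{v,u}\beta_{vu}^2\,(n_vn_u-n_v^\circ n_u^\circ).$$

**Lemma 4.** *We have*
$$\mathbb E\max_{\text{classes}}\Big(\log\sum_{r\in\text{class}}e^{\langle W,m(r)\rangle}-\Psi\Big)_+\le C\sqrt L\,(k+\log N).$$

*Proof.* Divide each class into *profiles*. A profile fixes how many neurons of each type, inside and outside $U$, have each possible set of spike times. There are at most $N^C$ profiles in all. Fix one.

A neuron outside $U$ that fires $l\ge1$ times has level $l$. An active neuron in $U$ has level $T+1$. Let $x_l$ be the restriction of the pattern to level $l$. For $l\le T$, let $p_l$ be the number of neurons at level $l$, and put $p_{T+1}=0$. Since $\binom Np\le e^{pL+k}$, there are at most $e^{p_lL+Ck}$ choices for $x_l$.

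Write the energy as $\sum_lG_l$, where $G_l$ collects the weights whose two endpoints have minimum level $l$. For a fixed pattern, $G_l$ is a centered Gaussian. It depends on the pattern only through $x_l,\dots,x_{T+1}$, and its variance $s_l$ depends only on the profile.

Each entry of $m(r)$ is a coefficient $\beta$ times a number of spike pairs at a given lag. At level $l\le T$ that number is at most $l$. Therefore
$$\sum_{l\le T}\frac{s_l}{l}\le\sum_{v,u}\beta_{vu}^2(n_vn_u-n_v^\circ n_u^\circ),\qquad\sum_{l\le T}l\,p_l=\sum_v(n_v-n_v^\circ),\qquad s_{T+1}\le CkL. \tag{7}$$

Define $Z_0=1$ and
$$Z_l(x_{l+1},\dots,x_{T+1})=\sum_{x_l}e^{G_l}\,Z_{l-1}(x_l,\dots,x_{T+1}).$$
Then $Z_{T+1}$ is the sum over the profile. The two factors in each summand are independent. Indeed, $G_l$ uses weights between neurons that have already been chosen, whereas every weight in $Z_{l-1}$ has an endpoint outside that set.

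Put $\tau_l=l$ for $1\le l\le T$, and $\tau_{T+1}=\sqrt L\ge T$. Let $\psi_0=0$ and $\psi_l=\tau_l\log\max\mathbb E Z_l^{1/\tau_l}$, where the maximum is over the arguments of $Z_l$. Subadditivity of $x^{1/\tau_l}$, independence and Jensen's inequality give
$$\psi_l\le\psi_{l-1}+\tau_l(p_lL+Ck)+\frac{s_l}{2\tau_l}.$$
By Eq. (7), $\psi_{T+1}\le\Psi+Ck\sqrt L$.

Let $M$ be the maximum in the statement. Summing over profiles, and using subadditivity once more, gives $\mathbb Ee^{M/\sqrt L}\le1+N^Ce^{Ck}$. Jensen's inequality completes the proof. ∎

### 5.4 An upper bound on the pairwise entropy

Let $B$ be any set of blocks, recorded with or without errors, and let $q$ be its pairwise model. Extend patterns on $B$ by zeros.

The function $\sum_{v\in B}(n_v-k_v)^2$ is quadratic, so it has the same mean under $q$ as under the true distribution. By Markov's inequality, the $q$-probability of an irregular pattern tends to zero in mean. Apply the Gibbs variational inequality to $q$ conditioned on regularity. With the uniform bound on the energy, this gives
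$$S(q)\le\log\sum_{r\text{ regular on }B}e^{\langle W,m(r)\rangle}-\mathbb E_q\langle W,m(r)\rangle+o(kL).$$

By Lemma 4 with $U$ empty, the first term is at most $(w(B)+e(B))kL+o(kL)$. The energy is also quadratic, so by Eq. (6) its mean under $q$ is $2e(B)kL+o(kL)$. Hence
$$S(q)\le F(B)\,kL+o(kL). \tag{8}$$

### 5.5 The true entropy

In this section $A$ is an arbitrary set of blocks. For every $B\supseteq A$ we have $S_W(r_A)\le S_W(r_B)$, and $S_W(r_B)$ is at most the pairwise entropy of $r_B$. Equation (8) gives
$$S_W(r_A)\le F_*(A)\,kL+o(kL). \tag{9}$$
We prove a matching lower bound on the average, in three steps.

**The whole network.** Given the weights and the past, the neurons in a bin fire independently. By Lemma 3, the entropy per neuron in block $v$ converges as $N\to\infty$ to $\mathbb E\,h_2(p(\zeta))$. Here $\zeta$ is a standard Gaussian and
$$p(\zeta)=\mathbb P\big(\sqrt{\gamma_v}\,\zeta+\sqrt{1-\gamma_v}\,\xi>\theta_v\mid\zeta\big)\le\exp\Big[-\frac{(\theta_v-\sqrt{\gamma_v}\,\zeta)_+^2}{2(1-\gamma_v)}\Big].$$
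The mean of $\zeta$ given a spike is $\sqrt{\gamma_v}\,\phi(\theta_v)/\delta_v$. Using $h_2(p)\ge p\log(1/p)$ and Jensen's inequality,
$$\mathbb E\,h_2(p(\zeta))\ge\delta_v\,\frac{(\theta_v-\gamma_v\phi(\theta_v)/\delta_v)_+^2}{2(1-\gamma_v)}\sim(1-\gamma_v)\delta_vL .$$
Summing over blocks gives
$$S(r\mid W)\ge F(V)\,kL-o(kL). \tag{10}$$

**The weights given the spikes.** Subadditivity gives $S(r)\le w(V)kL+o(kL)$. With Eq. (10), the mutual information satisfies $I(W;r)\le e(V)kL+o(kL)$. Overlaps between different bins are $O(\delta k)$ for typical $r$, so $\mathbb E\|m(r)\|^2=2e(V)kL+o(kL)$.

Let $P_r$ be the law of $W$ given $r$. Let $Q_r$ be the Gaussian law with mean $m(r)$ and identity covariance. By Eq. (6),
$$\mathbb E\,D_{KL}(P_r\|Q_r)=I(W;r)-\mathbb E\langle W,m(r)\rangle+\tfrac12\mathbb E\|m(r)\|^2=o(kL). \tag{11}$$

**The unrecorded spikes.** For typical $r$, put
$$\Phi(W,r_A)=\log\sum_{r'\text{ regular},\ r'_A=r_A}e^{\langle W,m(r')\rangle}.$$
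Conditioning on whether $r$ is typical, the Gibbs inequality and Eq. (6) give
$$S(r\mid r_A,W)\le\mathbb E[\Phi;\ r\text{ typical}]-2e(V)kL+o(kL). \tag{12}$$

The function $\Phi$ is $C\sqrt{kL}$-Lipschitz in $W$. The Gaussian transport inequality [12] says that the means of a $\Lambda$-Lipschitz function under $P_r$ and $Q_r$ differ by at most $\Lambda\sqrt{2D_{KL}(P_r\|Q_r)}$. By Eq. (11), we may thus replace $W$ in $\Phi$ by $m(r)+\widetilde W$ at an average cost of $o(kL)$, where $\widetilde W$ is standard Gaussian and independent of $r$.

Let $U$ be the set of neurons that fire in $r$, and let $n_v^\circ$ count the spikes of $r'_v$ in $U$. Since $r$ is typical, $\sum_{\bar v}r'_v\cdot r_{\bar v}\le n_v^\circ+C\delta k$, where $\bar v$ runs over all blocks of the same type as $v$. Let $(\bar v,\bar u)$ run over the time translates of $(v,u)$. These share the coefficient $\beta_{vu}$, so
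$$\langle m(r),m(r')\rangle=\sum_{v,u}\beta_{vu}^2\sum_{(\bar v,\bar u)}(r'_v\cdot r_{\bar v})(r'_u\cdot r_{\bar u})\le\sum_{v,u}\beta_{vu}^2\,n_v^\circ n_u^\circ+C\delta kL .$$

Put $x_v=n_v^\circ/n_v$, which lies in $[0,1]$ and equals $1$ on $A$. Lemma 4, applied to $\widetilde W$, bounds the mean of $\Phi$, up to $o(kL)$, by
$$kL\,\max_x\Big[\sum_vw_v(1-x_v)+\sum_{v,u}w_v\Gamma_{vu}(1+x_vx_u)\Big].$$
The bracket is affine in each $x_v$. Its maximum is therefore attained at the indicator of some $B\supseteq A$, and equals $w(V)+e(V)-F_*(A)$. Equation (12) becomes
$$S(r\mid r_A,W)\le(F(V)-F_*(A))\,kL+o(kL).$$

Subtracting this from Eq. (10) gives $S(r_A\mid W)\ge F_*(A)kL-o(kL)$. Together with Eq. (9), this proves
$$S_W(r_A)\simeq F_*(A). \tag{13}$$
Detection errors alter on average a fraction $O(\eta\delta)$ of the entries. By Eq. (4) and the concavity of $h_2$, they change the entropy by $o(kL)$. Hence $S_{true}\simeq F_*(A)$.

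### 5.6 Covariances and concentration at fixed weights

It remains to bound $S_{pair}$ from below. We will use a second network that has nearly the same correlations and more entropy.

The first ingredient is that the covariances depend on the neurons only through their linear gains. Linear equivalence of this kind has been developed for nonlinear rate networks [13, 14]. We prove the version that we need.

**Lemma 5.** *Suppose two networks as in Sec. 5.2 satisfy $g_v^2\Gamma_{vu}=g_v'^2\Gamma'_{vu}$ for all $u,v$. At fixed $\delta$, in probability,*
$$\|\mathbb E[y\mid W]\|^2=o(\sqrt N),\qquad\|\mathrm{Cov}(y\mid W)-\mathrm{Cov}(y'\mid W)\|_F^2=o(N).$$

*Proof.* Put $O_v=y_v\cdot y'_v/\sqrt{N_v}$. This is always at most $K\sqrt N$ in absolute value, so the exceptional event in Lemma 3 is negligible. By Eq. (5),
$$\mathbb E[O_v\mid\mathcal F_{t-1}]=\sum_ug_v^2\Gamma_{vu}\sqrt{N_v/N_u}\;O_u+\tilde O(N^{-1/2}).$$
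The conditional variance is $1+o(1)$, and blocks in the same bin are conditionally independent. By induction, $\mathbb EO_v\to0$, and $\mathbb EO_vO_u$ has a limit that depends only on the type fractions and the products $g^2\Gamma$.

If the second network is a copy of the first, then $\mathbb E\|\mathbb E[y\mid W]\|^2=\mathbb E\,y\cdot y'=o(\sqrt N)$. This is the first claim.

Let $\Sigma=\mathbb E[yy^{\mathsf T}\mid W]$, and define $\Sigma'$ likewise. Then $\mathbb E\langle\Sigma,\Sigma'\rangle=\mathbb E(y\cdot y')^2$. After division by $N$, this has the same limit as $\mathbb E\langle\Sigma,\Sigma\rangle$ and $\mathbb E\langle\Sigma',\Sigma'\rangle$. Thus $\mathbb E\|\Sigma-\Sigma'\|_F^2=o(N)$. By the first claim, subtracting the means does not affect this conclusion in probability. ∎

The first claim also shows that all but $o(N)$ firing probabilities at fixed $W$ are within $o(1)$ of their nominal values. Hence $S_{ind}\simeq w(A)$.

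For a function $f$ of a binary pattern, put $\Lambda(f)^2=\max_r\sum_j(f(r^j)-f(r))^2$, where $r^j$ is $r$ with entry $j$ flipped.

**Lemma 6.** *Fix weights with $\max\|W_{vu}\|\le3\sqrt N$. Then $\log\mathbb Ee^{f(r)-\mathbb Ef(r)}\le K\Lambda(f)^2$ for every $f$.*

*Proof.* For independent bits, $\mathrm{Var}f\le\Lambda(f)^2$ and $\log\mathbb Ee^{f-\mathbb Ef}\le C\Lambda(f)^2$ [15, Theorems 3.1 and 6.7]. Let $f_t$ be the conditional mean of $f$ given the first $t$ bins. Each bin has independent entries given the past, so it suffices to show that $\Lambda(f_{t-1})\le K\Lambda(f_t)$.

Given a history $x$, the pattern $r_t$ is obtained by thresholding $\xi+a(x)$. Here $a(x)$ is the network input in Eq. (1) divided by the standard deviation of the noise. Put $s_j=a(x^j)-a(x)$.

The matrix with columns $s_j$ has norm at most $K$. To see this, split it, in each block of rows, into two parts. The part due to the change in $y$ is a weight matrix, divided by $\sqrt N$, times a bounded diagonal matrix. The part due to the change in $\lambda_v$ has rank one. One of its factors has norm at most $K\sqrt N$, and the other has entries at most $K/N$.

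Let $R_j=\exp(s_j\cdot\xi-\|s_j\|^2/2)$ be the likelihood ratio of the shift $s_j$. Its covariances are $\mathrm{Cov}(R_j,R_l)=e^{s_j\cdot s_l}-1$. The operator norm is submultiplicative under entrywise products, so this covariance matrix has norm at most $K$. With $r_t$ generated from $x$,
$$f_{t-1}(x^j)-f_{t-1}(x)=\mathbb E\big[R_j\,(f_t(x^j,r_t)-f_t(x,r_t))\big]+\mathrm{Cov}\big(R_j,f_t(x,r_t)\big).$$
By Cauchy–Schwarz, the squares of the first terms sum to at most $K\Lambda(f_t)^2$. The squares of the second terms sum to at most $\|\mathrm{Cov}R\|\,\mathrm{Var}f_t(x,r_t)\le K\Lambda(f_t)^2$. ∎

### 5.7 From approximate to exact moment matching

The pairwise model matches every correlation exactly, and its couplings are not bounded in advance. Lemma 5 matches correlations only approximately. The next lemma closes this gap, and it is the only place where we need $\eta>0$. Its notation is local, and $S_{pair}(X)$ denotes the pairwise entropy of a random vector $X$.

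**Lemma 7.** *Fix $b>0$, $0<\eta\le1/4$ and $K_0$, and let $n\to\infty$. Let $\mu\in[b,1/2]^n$ have average entry $\bar\mu$. Suppose $X\in\{0,1\}^n$ satisfies $\log\mathbb Ee^{s\cdot(X-\mathbb EX)}\le K_0\|s\|^2$ for all $s$, that $Y\in\{0,1\}^n$ does too, and that*
$$\|\mathbb EX-\mu\|^2+\|\mathbb EY-\mu\|^2+\|\mathrm{Cov}X-\mathrm{Cov}Y\|_F^2=o(n).$$
*Form $X^\eta$ by independently replacing each $X_i$, with probability $\eta$, by a Bernoulli$(\mu_i)$ variable. Then*
$$S_{pair}(X^\eta)\ge(1-\eta)^2\big[S(Y)-n\,h_2(2\eta\bar\mu)\big]-o(n).$$

*Proof.* Take $X$ and $Y$ independent. Constants $K$ now depend on $b$ and $K_0$. Put $\bar x=\mathbb EX$ and $\bar x^\eta=(1-\eta)\bar x+\eta\mu$.

Since $X^\eta$ has full support, its pairwise model is $e^{\mathcal E(x)}/Z$, where
$$\mathcal E(x)=h\cdot(x-\bar x^\eta)+(x-\bar x^\eta)^{\mathsf T}J(x-\bar x^\eta)$$
and $J$ is symmetric with zero diagonal. Thus
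$$S_{pair}(X^\eta)=\log Z-(1-\eta)^2\langle J,\mathrm{Cov}X\rangle. \tag{14}$$
If $J=0$, this is the independent entropy, which is at least $S(Y)-o(n)$. So assume $J\ne0$. We will move $Y$ slightly, until it agrees with $X$ in the directions where $J$ is large.

**Step 1: agreement on a subspace.** Let $\mathcal V$ be a subspace of dimension at most $R$, where $1\le R\le n$. We construct $\hat Y\in[0,1]^n$ with $\hat Y-X\perp\mathcal V$ and
$$\mathbb E\|\hat Y-Y\|^2\le KR\log(en/R)+o(n), \tag{15}$$
uniformly in $\mathcal V$.

Put $D=X-Y$ and $\hat Y_i=Y_i+t_iD_i$. Choose $t\in[0,1]^n$ of least norm subject to $\hat Y-X\perp\mathcal V$. The choice $t=\mathbf 1$ is feasible. By Lagrange duality, there is $\omega\in\mathcal V$ such that $t_i$ equals $\omega_iD_i$ clipped to $[0,1]$.

Let $f_i$ be $\omega_i$ clipped to $[-1,1]$. Since $D_i\in\{-1,0,1\}$, we have $t_i=(f_iD_i)_+$. Checking the ranges of $\omega_iD_i$ separated by $-1$, $0$ and $1$ gives
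$$(1-t_i)\,\omega_iD_i\le f_iD_i-t_i^2 .$$
The left sides sum to zero by the constraint. Therefore $\|t\|^2\le f\cdot D$, and so
$$\|t\|^2\le G(f):=\sum_i\big[2f_iD_i-(f_iD_i)_+^2\big].$$

Now let $f\in[-1,1]^n$ be deterministic. Then $G(f)$ is linear in the variables $X_i(1-Y_i)$ and $Y_i(1-X_i)$, with coefficients at most $3|f_i|$ in absolute value. Each of these two vectors obeys the assumed moment bound with constant $2K_0$, as one sees by conditioning on $Y$. Moreover,
$$\mathbb EG(f)=-\sum_i\mu_i(1-\mu_i)f_i^2+o(n)\le-\tfrac b2\|f\|^2+o(n).$$
Hence $\mathbb Ee^{\tau G(f)}\le e^{o(n)}$ for some small $\tau=\tau(b,K_0)>0$, uniformly in $f$.

The clipped vectors of $\mathcal V$ form a class of pseudo-dimension at most $R$. By Haussler's theorem [16], such a class has an $\ell^1$ net of radius $\epsilon n$ with at most $e(R+1)(4e/\epsilon)^R$ elements. Take $\epsilon=R/n$. The function $G$ is $2$-Lipschitz in $\ell^1$. Bounding the maximum of $e^{\tau G}$ over the net by its sum gives Eq. (15).

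**Step 2: choosing the subspace.** Fix a small $\epsilon>0$. Below, $\epsilon'$ denotes quantities that tend to zero with $\epsilon$, and $n$ is large given $\epsilon$.

In this step only, rescale $J$ so that $\|J\|_*=n$. Let $\nu_j$ be the fraction of its eigenvalues that exceed $2^j$ in absolute value. Then $\sum_{j\ge1}2^j\nu_j\le2$. Since the harmonic series diverges, some $j\le j_0(\epsilon)$ has $2^j\nu_j\le\epsilon/j$. Put $M=2^j$.

Let $\mathcal V$ be spanned by $h$ and the eigenvectors whose eigenvalues exceed $M$ in absolute value. Equation (15) gives
$$M\,\mathbb E\|\hat Y-Y\|^2\le Kn\,\frac\epsilon j\log\frac{e\,j\,2^j}{\epsilon}+o(n)\le\epsilon'n. \tag{16}$$

Let $J_0$ be the part of $J$ with eigenvalues at most $M$ in absolute value. Then $\|J_0\|_F^2\le Mn$. The quadratic form of $J-J_0$ takes the same value at $\hat Y-\bar x$ as at $X-\bar x$.

For $J_0$, write $\hat Y-\bar x=Y_0+\zeta$ with $Y_0=Y-\mathbb EY$. We have $M\,\mathbb E\|\zeta\|^2\le\epsilon'n$. Since $\|\mathrm{Cov}Y\|\le2K_0$, we also have $\mathbb E\|J_0Y_0\|^2\le KMn$. Dropping $\zeta$ therefore changes the mean of the quadratic form by at most $\epsilon'n$. Finally, $|\langle J_0,\mathrm{Cov}Y-\mathrm{Cov}X\rangle|\le\sqrt{Mn}\cdot o(\sqrt n)$. Undoing the rescaling,
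$$\mathbb E\,(\hat Y-\bar x)^{\mathsf T}J(\hat Y-\bar x)\ge\langle J,\mathrm{Cov}X\rangle-\epsilon'\|J\|_*,\qquad\mathbb E\,h\cdot(\hat Y-\bar x)=0. \tag{17}$$

**Step 3: two lower bounds on $Z$.** Put $c=\eta b$ and $\rho=1-\eta+c$. The vector
$$p=\bar x^\eta+\rho(\hat Y-\bar x)=\rho\hat Y+\eta\mu-c\bar x$$
lies in $[0,1]^n$. Given $p$, draw independent bits $Y_i^*$ with means $p_i$. By Eq. (16), $Y^*$ differs from $Y$ on average in a fraction at most $2\eta\bar\mu+\epsilon'$ of the entries. Since $\mathcal E$ is multilinear, $\mathbb E\,\mathcal E(Y^*)=\mathbb E\,\mathcal E(p)$. The Gibbs inequality and Eq. (17) give
$$\log Z\ge S(Y^*)+\rho^2\langle J,\mathrm{Cov}X\rangle-\epsilon'\|J\|_*. \tag{18}$$

For the second bound we use Krivine's sine device [17]. Let $P$ project onto the positive eigenspace of $J$. Since $J$ has trace zero, $\langle J,P\rangle=\|J\|_*/2$. Consider the matrix with unit diagonal and off-diagonal entries $\sin(P_{ij}/3)$. It is positive definite, because its off-diagonal part has norm at most $2\sinh(1/3)<1$.

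The signs $\sigma_i$ of a centered Gaussian vector with this covariance satisfy $\mathbb E\sigma_i\sigma_j=2P_{ij}/(3\pi)$ for $i\ne j$. The point $\bar x^\eta+c\sigma$ lies in $[0,1]^n$, and $\mathcal E$ attains its maximum over this cube at a vertex. Hence
$$\log Z\ge\mathbb E\,\mathcal E(\bar x^\eta+c\sigma)=\frac{c^2}{3\pi}\|J\|_*. \tag{19}$$

Average Eqs. (18) and (19) with weights $\chi=(1-\eta)^2/\rho^2<1$ and $1-\chi$, and insert the result in Eq. (14). The covariance terms cancel, leaving
$$S_{pair}(X^\eta)\ge\chi S(Y^*)+\Big[(1-\chi)\frac{c^2}{3\pi}-\epsilon'\Big]\|J\|_* .$$
The bracket is positive for small $\epsilon$. Use $\chi\ge(1-\eta)^2$, compare $S(Y^*)$ with $S(Y)$ by Eq. (4), and let $\epsilon\to0$. ∎

### 5.8 A lower bound on the pairwise entropy

Fix a large constant $\kappa$. Build a second network with the same weights, in which the recorded types keep their parameters. For each unrecorded type, divide all incoming strengths by $\kappa$, and choose $\delta'_a$ so that $g_a'^2=\kappa g_a^2$. The function $g^2$ is continuous in the firing probability $x$ and is asymptotic to $2x\log(1/x)$. So this choice is possible for small $\delta$, with $\delta'_a/\delta_a\to\kappa$.

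The unrecorded neurons now fire more often and less reliably. The products $g_v^2\Gamma_{vu}$ and $w_v\Gamma_{vu}$ are unchanged, and so
$$F'(B)=F(B)+(\kappa-1)\,w(B\setminus A).$$
For large $\kappa$, the minimum over $B\supseteq A$ is attained at $A$. Equation (13), applied to the second network, gives $S_W(r'_A)\simeq F(A)$.

Fix $\delta$. By Lemmas 5 and 6, the vectors $X=r_A$ and $Y=r'_A$ satisfy the hypotheses of Lemma 7 on a set of weights whose probability tends to one. Here $\mu$ is the vector of nominal firing probabilities. Since $\eta\to0$ with $\delta$, we have $n\,h_2(2\eta\bar\mu)=o(kL)$. Therefore
$$S_{pair}\ge F(A)\,kL-o(kL).$$
With Eq. (8), this proves $S_{pair}\simeq F(A)$.

If $F(A)=F_*(A)$, the lower bound already follows from $S_{pair}\ge S_{true}$, and no detection errors are needed. The limit of $\Delta$ follows from those of the three entropies, because $0\le\Delta\le1$. This completes the proof of Theorem 1. ∎
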